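# Maximum likelihood RBMs with Gaussian visible units lie on the Stiefel manifold for i.i.d. sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine (RBM) with Gaussian visible units has a closed-form likelihood when its weight vectors are orthogonal. This constraint is known to be harmless for linear hidden units, but such models are tractable anyway. We prove that it is also harmless in the Gaussian-Bernoulli RBM when the input is a whitened mixture of $N$ i.i.d. symmetric sources and the model variance matches the data. Every global maximum likelihood (ML) solution of the unconstrained model then has exactly orthogonal weights. The source distribution is otherwise arbitrary, and the number of hidden units may be as large as $N$ minus a constant. The result extends to a learned variance. If the hidden potentials are learned, it holds for up to $N$ hidden units, and the nontrivial ML solutions recover non-Gaussian continuous sources exactly.

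## 1 Introduction

The Gaussian-Bernoulli RBM is a standard energy-based model of continuous data [1], but its likelihood contains a sum over exponentially many hidden states. Karakida, Okada and Amari [2] showed that this sum factorizes if the weight matrix is $W=DA$, with $D$ diagonal and $A$ on the Stiefel manifold. On whitened images, the constrained model reached the test error of the unconstrained one. They proved a matching guarantee only for the Gaussian-Gaussian RBM.

Little is known about the global ML solutions for nonlinear hidden units. Under a small-variance assumption, independent component analysis (ICA) gives one of the stable solutions [3], which leaves open whether others are better. In experiments with two Laplacian sources, nearly half of the runs ended with antiparallel weights and appeared to fit equally well [4]. A recent analysis of spiked data treats a fixed number of hidden units in the high-dimensional limit and proves global optimality for one unit [5]. For one-bit autoencoders, orthogonal weights are optimal on Gaussian inputs [6], and orthogonal solutions are conjectured for general i.i.d. inputs [7].

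In this paper, we show that unconstrained ML estimation selects the Stiefel manifold by itself when the sources are i.i.d. The statement is exact in finite dimension, allows a number of hidden units proportional to the dimension, and does not assume that the model can represent the data. The proof for the Gaussian-Bernoulli RBM (Theorem 2) has three parts. Hidden units never gain more likelihood jointly than separately, and they lose nothing only if they are orthogonal. An optimal single unit is connected to a bounded number of sources. Finally, such a unit has enough orthogonal copies to fill almost the whole input space. For harmoniums with learned potentials, an extension proposed in [2], we further identify the ML solutions with the ICA solutions (Theorem 3).

## 2 Likelihood on and off the Stiefel manifold

Let us consider $N$ visible units and $M\le N$ hidden units with the joint distribution

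$$p(d\mathbf h,\mathbf v)\propto\exp\Big(-\frac{|\mathbf v-\mathbf b|^2}{2\sigma^2}+\frac1\sigma\mathbf h^TW\mathbf v\Big)\prod_{j=1}^M\nu_j(dh_j).\tag{1}$$

Each $\nu_j$ is a positive measure on $\mathbb R$ that is not concentrated at one point, and (1) is required to be normalizable. The Gaussian-Bernoulli RBM has $\nu_j=\delta_0+e^{c_j}\delta_1$. We denote the rows of $W$ by $\mathbf w_j$. They are mutually orthogonal if and only if $W=DA$ with $D$ diagonal and $AA^T=I_M$.

The input distribution has mean zero and finite second moments, and $\langle\cdot\rangle$ denotes its average. An *ML solution* is a global maximizer of $\langle\ln p(\mathbf v)\rangle$ with no constraint on $W$. We write $\mathbf x=\mathbf v/\sigma$ and $\beta=\sigma^{-2}$.

### 2.1 Decomposition of the likelihood

We define the *gain* of the model as its log-likelihood minus that of $\mathcal N(\mathbf 0,\sigma^2I_N)$. A Gaussian integration shows that the gain is

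$$\ell=\sum_j\langle\psi_j(\mathbf w_j\cdot\mathbf x)\rangle-\ln Z,\qquad Z=\int e^{|\mathbf b/\sigma+W^T\mathbf h|^2/2}\prod_j\nu_j(dh_j),\tag{2}$$

where $\psi_j(z)=\ln\int e^{zh}\nu_j(dh)$. By Fubini's theorem, each unit alone is normalizable for some visible bias. Hence the convex function $\psi_j(\mathbf w_j\cdot\mathbf x)$ grows at most quadratically, and (2) is finite. Let $\ell_j$ be the gain of the model that contains only unit $j$, maximized over its visible bias.

**Theorem 1.** *We have $\ell=\sum_j\ell_j-R$, where $R\ge0$ does not depend on the input distribution. There is a bias $\mathbf b$ with $R=0$ if and only if $W=DA$.*

*Proof.* Units with $\mathbf w_j=\mathbf 0$ contribute to neither side, so we discard them. For unit $j$ alone, a bias component orthogonal to $\mathbf w_j$ only increases the normalization constant. Its smallest value is therefore

$$Z_j=\min_{m\in\mathbb R}\int e^{|\mathbf w_j|^2(h-m)^2/2}\nu_j(dh).$$

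The minimum is attained at some $m_j$, because the integral is lower semicontinuous in $m$ and diverges as $|m|\to\infty$. By (2), $R=\ln Z-\sum_j\ln Z_j$.

Let $\pi_j$ be the distribution of $y=h-m_j$ under the normalized integrand, and put $\Lambda_j(t)=\ln\int e^{ty}\pi_j(dy)$. Minimality of $m_j$ means that $\Lambda_j(t)\ge-t^2/(2|\mathbf w_j|^2)$. Convexity gives $\Lambda_j(t)\ge\Lambda_j(\epsilon t)/\epsilon$ for $0<\epsilon<1$, and letting $\epsilon\to0$ yields $\Lambda_j\ge0$. Since $\pi_j$ is not a point mass, $\Lambda_j$ is strictly convex where it is finite. Thus $\Lambda_j(t)>0$ for all $t\ne0$.

Put $\mathbf b'=\mathbf b/\sigma+\sum_jm_j\mathbf w_j$. Expanding the square in $Z$, we obtain

$$e^R=e^{|\mathbf b'|^2/2}\int\exp\Big(\sum_jt_jy_j\Big)\prod_j\pi_j(dy_j),\qquad t_j=\mathbf w_j\cdot\Big(\mathbf b'+\sum_{l<j}y_l\mathbf w_l\Big).$$

We integrate over $y_M,\dots,y_1$ in this order and use $\Lambda_j(t_j)\ge0$ at each step. This gives $R\ge0$, with equality if and only if $\mathbf b'=\mathbf 0$ and every $t_j$ vanishes almost surely. The $y_l$ are independent and nonconstant, so the latter condition says that $\mathbf w_j\cdot\mathbf w_l=0$ for all $l<j$. □

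The inequality $R\ge0$ is closely related to the mean-field bound and to Hu's correlation inequality for convex functions [8]. What we need is its equality case. If the best single unit has $M$ mutually orthogonal copies of equal gain, then these copies form an ML solution, and every ML solution has $R=0$.

### 2.2 Orthogonal copies of a hidden unit

From here to the end of Section 4, the input is a whitened mixture

$$\mathbf v=V^T\mathbf s,\tag{3}$$

where $V$ is orthogonal and $s_1,\dots,s_N$ are i.i.d. with a law $\mu$ of mean zero and variance one. The model class is invariant under orthogonal maps, so we set $V=I_N$ in the proofs.

Permuting the entries of $\mathbf w_j$ does not change $\ell_j$. If $\mu$ is symmetric, neither does changing their signs. The following is a classical orthogonal design of Hurwitz-Radon type [9].

**Lemma.** *For $\mathbf a\in\mathbb R^k$ and $K=2^{k-1}$, there is a $K\times K$ matrix $O$ with $OO^T=|\mathbf a|^2I_K$ in which every row and column is a signed permutation of $(a_1,\dots,a_k,0,\dots,0)$.*

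*Proof.* Start from $O_1=(a_1)$ and set

$$O_{l+1}=\begin{pmatrix}O_l&a_{l+1}I\\-a_{l+1}I&O_l^T\end{pmatrix}.$$

Both properties of $O=O_k$ follow by induction. □

This already settles the case $N=M=2$ for every symmetric $\mu$ and every $\sigma$. A non-orthogonal model is strictly beaten by the better of its two units together with an orthogonal copy. In particular, the antiparallel solutions of [4] cannot maximize the expected log-likelihood. For large $N$, the Lemma is useful only if the best unit has few nonzero weights.

## 3 Analysis of Gaussian-Bernoulli RBM

We treat the model variance in two ways.

- In the *fixed case*, $\sigma\ge1$ is given. The choice $\sigma=1$ matches the variance of the data.
- In the *learned case*, $\sigma>0$ is optimized with the other parameters. Here we put $\alpha=M/N$ and assume that the support of $\mu$ has at least four points.

Some condition is needed in the learned case, since two-point sources make the likelihood unbounded when $M=N$. No moment beyond the second is assumed.

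**Theorem 2.** *There is an integer $k$, depending only on $(\mu,\sigma)$ in the fixed case and on $(\mu,\alpha)$ in the learned case, with the following property. Put $K=2^{k-1}$, and suppose that either*

*(a) $\mu$ is symmetric and $M\le K\lfloor N/K\rfloor$, or*

*(b) $\mu$ is arbitrary and $M\le N/k$.*

*Then the Gaussian-Bernoulli RBM has an ML solution, and every ML solution satisfies $W=DA$. If it improves on the best model with $W=0$, each row of $WV^T$ has at most $k$ nonzero entries. In the learned case, $k$ can be chosen independently of $\alpha$ if $\langle e^{ts_1}\rangle>e^{t^2/2}$ for some $t$.*

Condition (a) covers all $M\le N-K$, and all $M\le N$ when $K$ divides $N$. The last hypothesis holds for every source with nonzero skewness, positive excess kurtosis or an infinite moment.

*Proof.* Put $C(\beta)=0$ in the fixed case and $C(\beta)=(\beta-1-\ln\beta)/(2\alpha)$ in the learned case. By Theorem 1, the log-likelihood minus its best value at $W=0$ equals

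$$\sum_{j=1}^M\big(\ell_j-C(\beta)\big)-R.\tag{4}$$

Let $\Gamma_n$ be the supremum of $\ell_1-C(\beta)$ over single units connected to $n$ sources and over the admissible $\beta$. The function $C$ is held fixed as $n$ varies, so $0\le\Gamma_1\le\Gamma_2\le\cdots$.

*Step 1: Projections of the sources.* Consider all variables $Y=\mathbf a\cdot\mathbf s$ with $|\mathbf a|=1$, in all dimensions. Each $s_i$ is the sum of a bounded centered part and a centered part of variance at most $\epsilon$. Hence $Y$ is the sum of a variable with uniformly bounded fourth moment and one of variance at most $\epsilon$. The variables $Y^2$ are therefore uniformly integrable. Every sequence of projections has a subsequence converging in distribution, and the limit has mean zero and variance one.

In the learned case, every such limit has at least four support points. If $\max_i|a_i|\to0$, the limit is Gaussian by Lindeberg's theorem. Otherwise, after relabeling and passing to a subsequence, the limit is $a_*s_1+Y'$ with $a_*\ne0$ and $Y'$ independent of $s_1$.

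*Step 2: The single-unit problem.* In the variable $\mathbf x$, the one-unit models are exactly the mixtures $(1-r)\mathcal N(\boldsymbol\theta_0,I)+r\mathcal N(\boldsymbol\theta_1,I)$ with $0<r<1$, where $\mathbf w=\boldsymbol\theta_1-\boldsymbol\theta_0$. Put $E_i=\boldsymbol\theta_i\cdot\mathbf x-|\boldsymbol\theta_i|^2/2$ and let $H$ be the binary entropy. The gain is the average of

$$\ln\big[(1-r)e^{E_0}+re^{E_1}\big]=\max_{0\le u\le1}\big\{(1-u)(E_0+\ln(1-r))+u(E_1+\ln r)+H(u)\big\}.$$

The maximizer is $u=g(\mathbf w\cdot\mathbf x+c)$, where $g$ is the sigmoid function and $c$ is the hidden bias.

For a fixed function $u(\mathbf s)$ with $0<\langle u\rangle<1$, the average of the braces has the unique maximizer

$$r=\langle u\rangle,\qquad\boldsymbol\theta_1=\langle u\mathbf x\rangle/r,\qquad\boldsymbol\theta_0=-\langle u\mathbf x\rangle/(1-r).\tag{5}$$

Substituting (5), we find

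$$\Gamma_n=\sup_{u,\beta}\Big\{\frac\beta2\rho-\mathcal I-C(\beta)\Big\},\qquad\rho=\frac{|\langle u\mathbf s\rangle|^2}{r(1-r)},\qquad\mathcal I=H(r)-\langle H(u)\rangle\ge0.\tag{6}$$

Let $Y$ be the projection of $\mathbf s$ on the direction of $\langle u\mathbf s\rangle$, and let $h\in\{0,1\}$ equal one with probability $u(\mathbf s)$. The conditional mean of $Y$ given $h$ takes two values, and its mean squared distance from $Y$ is $1-\rho$. Thus $\rho\le1$.

In the learned case we even have $\rho\le\rho_0<1$, with $\rho_0$ depending only on $\mu$. Otherwise some limit of projections would have at most two support points, contrary to Step 1. The unique best $\beta$ for a given $u$ is then $1/(1-\alpha\rho)$, which lies in $[1,1/(1-\rho_0)]$.

An optimal unit must satisfy all these partial optimality conditions. Writing $\boldsymbol\omega=\sqrt\beta\,\mathbf w$, $z=\boldsymbol\omega\cdot\mathbf s+c$ and $u=g(z)$, we obtain in both cases

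$$r(1-r)\,\boldsymbol\omega=\beta\langle g(z)\mathbf s\rangle,\qquad\beta(1-\rho)\le1.\tag{7}$$

Now fix $\eta>0$, and consider any $u$ whose value in (6), at its best $\beta$, is at least $\eta$. Then $\rho\ge2\eta/\beta$. The Cauchy-Schwarz inequality gives

$$\rho\le\frac{\langle uY^2\rangle}{1-r},\qquad\rho\le\frac{\langle(1-u)Y^2\rangle}{r}.$$

By uniform integrability, $r$ is bounded away from $0$ and $1$. It follows that the vectors in (5) and the corresponding bias $c$ are bounded. Moreover, $|\boldsymbol\omega|^2=\beta^2\rho/(r(1-r))$ is bounded above and away from zero. None of these bounds depends on $n$ or $\alpha$. Since the gain is continuous in the parameters, $\Gamma_n$ is attained whenever it is positive.

*Step 3: Optimal units have no small nonzero weights.* We claim that there is $\delta>0$, independent of $n$ and $\alpha$, such that every optimal unit with $\Gamma_n\ge\eta$ satisfies $\omega_i=0$ or $|\omega_i|\ge\delta$ for each $i$.

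Suppose that a sequence of such units has nonzero entries $\omega_i\to0$. The variable $z'=z-\omega_is_i$ is independent of $s_i$, so $\langle s_ig(z')\rangle=0$. Dividing the $i$-th equation of (7) by $\omega_i$ gives

$$r(1-r)=\beta\Big\langle s_i^2\int_0^1g'(z'+t\omega_is_i)\,dt\Big\rangle.$$

We have $|g'|,|g''|\le1$ and $\langle s_i^2g'(z')\rangle=\langle g'(z')\rangle$. As in Stein's method, the average on the right therefore differs from $\langle g'(z)\rangle$ by at most

$$\langle s_i^2\min(1,|\omega_is_i|)\rangle+|\omega_i|,$$

which tends to zero by dominated convergence. Also, $g'=g(1-g)$ implies $\langle g'(z)\rangle=r(1-r)-\operatorname{Var}u$.

Pass to a subsequence along which $\beta,r,\rho,c$ and $|\boldsymbol\omega|$ converge, and $Y=\boldsymbol\omega\cdot\mathbf s/|\boldsymbol\omega|$ converges in distribution. We keep the same symbols for the limits. By Step 1, they satisfy $u=g(|\boldsymbol\omega|Y+c)$, $\operatorname{Var}Y=1$ and $\rho=\operatorname{Cov}(u,Y)^2/(r(1-r))$. The Cauchy-Schwarz inequality and (7) now give

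$$1=\beta\Big(1-\frac{\operatorname{Var}u}{r(1-r)}\Big)\le\beta(1-\rho)\le1.\tag{8}$$

In the fixed case, this contradicts $\beta\le1$ and $\rho>0$. In the learned case, equality in (8) forces $g(|\boldsymbol\omega|Y+c)$ to be affine in $Y$ on the support of $Y$. Since $g''$ has a single zero, a line meets the graph of $g$ at most three times. This contradicts Step 1 and proves the claim.

*Step 4: The full model.* If $\Gamma_n=0$ for all $n$, take $k=1$. The maximum of (4) is zero and is attained at $W=0$. Every maximizer then has $R=0$, and hence $W=DA$.

Otherwise, choose $n_0$ with $\eta=\Gamma_{n_0}>0$. Because $|\boldsymbol\omega|$ is bounded, Step 3 provides $k\ge n_0$ such that every optimal unit in every dimension $n\ge n_0$ has at most $k$ nonzero weights. Either of (a) and (b) implies $N\ge k$, so $\Gamma_N=\Gamma_k$.

Take an optimal unit on $k$ sources. Under (a), we apply the Lemma on $\lfloor N/K\rfloor$ disjoint groups of $K$ sources. Under (b), we place copies on disjoint groups of $k$ sources. In both cases we obtain $M$ orthogonal optimal units with a common $\beta$. By Theorem 1, they attain the upper bound $M\Gamma_N$ of (4). Every ML solution must therefore consist of optimal units and have $R=0$. This proves both orthogonality and sparsity.

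Finally, monotone convergence gives

$$r^{-1}\big\langle\ln\big(1-r+re^{ts_1-t^2/2}\big)\big\rangle\ \uparrow\ \langle e^{ts_1-t^2/2}\rangle-1\qquad(r\downarrow0).\tag{9}$$

If this limit is positive, some unit on one source has positive gain at $\beta=1$. Since $C(1)=0$, we may use $n_0=1$ and take this gain as $\eta$ for every $\alpha$. □

The tractable family of [2] thus contains all ML solutions of the unconstrained model. The optimal value of (4) is exactly $M\Gamma_k$, where $\Gamma_k$ involves one hidden unit and $k$ sources. For symmetric sources, fewer than $K$ values of $M$ are not covered by (a). For these, setting the surplus rows to zero shows that the constraint costs at most $K\beta/2$ in total, with $\beta$ taken from the optimal unit.

## 4 Analysis of harmonium with learned potentials

We now let ML estimation choose the measures $\nu_j$ freely. This is an exponential family harmonium [10] whose hidden potentials, and hence activation functions, are learned. No restriction on $M\le N$ or $\sigma$ remains.

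**Theorem 3.** *Let $\mu$ be symmetric, and fix any $\sigma>0$ and $M\le N$. The harmonium with learned potentials has an ML solution, and every ML solution satisfies $W=DA$. Suppose in addition that $\mu$ is not Gaussian, that its support has a finite limit point, and that*

$$\langle e^{ts_1}\rangle>e^{\sigma^2t^2/2}\quad\text{for some }t.\tag{10}$$

*Then the rows of every ML solution $W$ are nonzero multiples of $M$ distinct rows of $V$.*

Condition (10) is automatic for $\sigma<1$. If it fails, Jensen's inequality shows that no model has positive gain.

*Proof.* Let $\mathcal F$ be the convex set of functions $f(x)=\int e^{\theta x-\theta^2/2}\pi(d\theta)$, with $\pi$ a probability measure. For a projection $Y$, put

$$G(Y)=\sup_{f\in\mathcal F}\langle\ln f(Y/\sigma)\rangle\in[0,\beta/2].$$

The supremum is attained. Indeed, $f(x)e^{-x^2/2}$ is at most one and is continuous under vague convergence of $\pi$. By Fatou's lemma, a vague limit of a maximizing sequence is optimal after normalization.

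By the proof of Theorem 1, a single unit with direction $\mathbf a$ has gain $\langle\ln f(\mathbf a\cdot\mathbf x)\rangle$ for some $f\in\mathcal F$. Conversely, every nondegenerate $\pi$ is realized by $\mathbf w=\mathbf a$, $\mathbf b=\mathbf 0$ and $\nu(dh)=e^{-h^2/2}\pi(dh)$. Point masses do no better than $\mathbf w=\mathbf 0$. The best gain in direction $\mathbf a$ is therefore $G(\mathbf a\cdot\mathbf s)$. We claim that

$$G(\mathbf a\cdot\mathbf s)\le G(s_1)\qquad\text{for every unit vector }\mathbf a.\tag{11}$$

Let $O$ be the $K\times K$ matrix given by the Lemma for $\mathbf a$. Since (11) concerns only $\mu$, we may use $K$ independent sources even if $K>N$. Put $x_i=s_i/\sigma$, let $f$ be optimal for $\mathbf a\cdot\mathbf s$, and define $F(\mathbf x)=\prod_{j=1}^Kf((O\mathbf x)_j)$. Symmetry of $\mu$ gives $\langle\ln F\rangle=K\,G(\mathbf a\cdot\mathbf s)$.

Because $O$ is orthogonal, there is a probability measure $\Pi$ on $\mathbb R^K$ such that $F=F_K$, where

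$$F_i(x_1,\dots,x_i)=\int\prod_{l\le i}e^{\theta_lx_l-\theta_l^2/2}\,\Pi(d\boldsymbol\theta),\qquad F_0=1.$$

Each $\ln F_i$ is convex and at most $|\mathbf x|^2/2$, hence integrable. For fixed $x_1,\dots,x_{i-1}$, the ratio $F_i/F_{i-1}$ belongs to $\mathcal F$ as a function of $x_i$. Independence of the sources gives $\langle\ln(F_i/F_{i-1})\rangle\le G(s_1)$. Summing over $i$ proves (11).

By (11) and Theorem 1, $\ell\le MG(s_1)-R$. The value $MG(s_1)$ is attained by placing optimal units on $M$ different sources. This proves the first assertion.

For the second, it suffices to show that (11) is strict when $\mathbf a$ has at least two nonzero entries. Note that $G(s_1)>0$ by (10) and the argument of (9). Suppose that equality holds in (11), and let $f_*$, with mixing measure $\pi_*$, be optimal for $s_1$. Then almost every ratio $F_i/F_{i-1}$ is optimal for $s_1$. Strict concavity of the logarithm gives $F(\mathbf x)=\prod_if_*(x_i)$ almost surely. This identity extends to the product of the supports by continuity, and then to $\mathbb R^K$ by analyticity in each variable.

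Let $\phi$ be the standard Gaussian density. Under the density $F(\mathbf x)\prod_i\phi(x_i)$, both $\mathbf x$ and $O\mathbf x$ now have independent coordinates. The Darmois-Skitovich theorem [11] states that if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both is Gaussian. Every column of $O$ has at least two nonzero entries, so $f_*\phi$ is Gaussian. Hence $\pi_*$ is Gaussian, and it is nondegenerate because $G(s_1)>0$.

Mixing $\pi_*$ with a small mass at $\theta$, as in (9), gives the usual optimality condition for mixtures [12]:

$$T(\theta):=\big\langle e^{\theta x_1-\theta^2/2}/f_*(x_1)\big\rangle\le1.$$

The function $T$ is continuous and $\int T\,d\pi_*=1$, so $T\equiv1$. By uniqueness of Laplace transforms, $s_1/\sigma$ has density $f_*\phi$. Then $\mu$ is Gaussian, a contradiction. □

Inequality (11) plays the role that the entropy power inequality plays in ICA [13], but at a fixed noise level $\sigma$. Related uses of rotations and of sign symmetry in information theory appear in [14, 15].

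## 5 Inputs beyond i.i.d. sources

Theorem 2 extends to dependent and unequal sources that are repeated in blocks. Let $\mathbf s$ consist of $n$ i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with mean zero and identity covariance. The theorem then holds with $n$ in place of $N$ in (a) and (b). Here symmetry means invariance under $\mathbf s_i\mapsto-\mathbf s_i$, and $k$ counts blocks. The proof needs three changes.

- In Step 3, take the inner product of the $i$-th block of (7) with $\boldsymbol\omega_i/|\boldsymbol\omega_i|^2$.
- In the learned case, $\alpha\le1/2$ gives $\beta\le2$, and $\beta(1-\rho)<1$ for $\rho>0$. The support condition is therefore unnecessary.
- In Step 4, apply the construction of the Lemma to each of the $d$ coordinates.

An approximate guarantee holds for every $\sigma$ and survives perturbations of the input. Let $\ell^*$ and $\ell^*_{\rm St}$ be the suprema of the Gaussian-Bernoulli gain without and with the constraint $W=DA$.

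**Proposition.** *Fix $\sigma>0$ and a symmetric $\mu$. Suppose that every one-dimensional projection of a centered input is within Wasserstein-2 distance $\epsilon$ of the same projection of (3). Then, for all $M\le N$,*

$$0\le(\ell^*-\ell^*_{\rm St})/M\le\epsilon(2+\epsilon)/\sigma^2+\delta_N,$$

*where $\delta_N$ depends only on $N$, $\mu$ and $\sigma$, and tends to zero as $N\to\infty$.*

*Proof.* As in (6), the best gain along a centered projection $Y$ is $\gamma(Y)=\sup_u\{\beta\rho/2-\mathcal I\}$, with $\rho=\langle uY\rangle^2/(r(1-r))$.

Couple $Y$ and $Y'$ within $L^2$ distance $\epsilon$, and let $u'$ be the conditional mean of $u(Y)$ given $Y'$. Then $r$ is unchanged, and $\mathcal I$ does not increase. The Cauchy-Schwarz inequality gives $|\sqrt{\rho'}-\sqrt\rho|\le\epsilon$. If one of $Y,Y'$ has variance one, exchanging their roles shows that

$$|\gamma(Y)-\gamma(Y')|\le\kappa:=\beta\epsilon(2+\epsilon)/2.$$

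Let $\gamma_k$ be the supremum of $\gamma$ over projections of $k$ i.i.d. sources, so that $\gamma_k\uparrow\gamma_\infty\le\beta/2$. Theorem 1 gives $\ell^*\le M(\gamma_\infty+\kappa)$. The Lemma supplies at least $M(1-2^{k-1}/N)$ orthogonal copies of any such projection. Hence $\ell^*_{\rm St}\ge M(1-2^{k-1}/N)\gamma_k-M\kappa$. We may take $\delta_N=\inf_k(\gamma_\infty-\gamma_k+2^{k-2}\beta/N)$. □

The hypothesis holds for independent centered sources whose laws are each within $\epsilon$ of $\mu$. It also holds for a centered training set drawn from (3), with $\epsilon\to0$ almost surely as the set grows.

Some similarity of the sources is necessary. Let $N=M=2$ and $\sigma=1$. Let $s_1=\pm\tau^{-1/2}$ with probability $\tau/2$ each and $s_1=0$ otherwise, and let $s_2$ be an independent random sign. Choose $\mathbf w_1=-\mathbf w_2=(\tau^{-1/2},0)$, $\mathbf b=\mathbf 0$ and $c_j=\ln\tau-1/(2\tau)$. Then (2) gives $\ell^*\ge1/2-o(1)$ as $\tau\to0$.

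For a single unit with direction $(a_1,a_2)$, we may assume $r\le1/2$. We have $|\langle us_1\rangle|\le\tau^{-1/2}\min(r,\tau/2)$ and $|\langle us_2\rangle|\le r$. If $r\le\sqrt\tau$, these bounds give $\rho\le a_1^2/2+o(1)$. Otherwise, Pinsker's inequality gives $\rho\le\langle us_2\rangle^2/(r(1-r))+o(1)\le2\mathcal I+o(1)$. The unit thus gains at most $a_1^2/4+o(1)$. Summing over two orthonormal directions yields $\ell^*_{\rm St}\le1/4+o(1)$, so the constraint can lose half of the gain.

## 6 Conclusion and Future work

We proved that, for whitened i.i.d. sources in the ranges of Theorems 2 and 3, the global ML solutions of nonlinear RBMs lie exactly in the family where the likelihood has a closed form. This gives a theoretical basis for the equal test errors observed in [2]. With learned potentials, the solutions are those of ICA.

Two questions remain open. First, our constant $k$ comes from a compactness argument, and $K=2^{k-1}$ may be large. We conjecture that $k=1$ always suffices, which would extend Theorem 2 to all $M\le N$ without symmetry. Second, our results locate the global optimum but do not show that the geodesic flow of [2] converges to it.

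## References

[1] G. E. Hinton and R. Salakhutdinov, Reducing the dimensionality of data with neural networks, *Science*, 313(5786):504-507, 2006.

[2] R. Karakida, M. Okada and S. Amari, Maximum likelihood learning of RBMs with Gaussian visible units on the Stiefel manifold, In *Proceedings of ESANN*, 2016.

[3] R. Karakida, M. Okada and S. Amari, Dynamical analysis of contrastive divergence learning: Restricted Boltzmann machines with Gaussian visible units, *Neural Networks*, 79:78-87, 2016.

[4] N. Wang, J. Melchior and L. Wiskott, Gaussian-binary restricted Boltzmann machines on modeling natural image statistics, *arXiv preprint*, 1401.5900, 2014.

[5] Y. Xu, F. Krzakala and L. Zdeborová, Learning with restricted Boltzmann machines: Asymptotics of AMP and GD in high dimensions, *arXiv preprint*, 2505.18046, 2025.

[6] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli, Fundamental limits of two-layer autoencoders, and achieving them with gradient methods, In *Proceedings of ICML*, 2023.

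[7] K. Kögler, A. Shevchenko, H. Hassani and M. Mondelli, Compression of structured data with autoencoders: Provable benefit of nonlinearities and depth, *arXiv preprint*, 2402.05013, 2024.

[8] Y. Hu, Itô-Wiener chaos expansion with exact residual and correlation, variance inequalities, *Journal of Theoretical Probability*, 10:835-848, 1997.

[9] A. V. Geramita and J. Seberry, *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*, Marcel Dekker, 1979.

[10] M. Welling, M. Rosen-Zvi and G. E. Hinton, Exponential family harmoniums with an application to information retrieval, In *Advances in Neural Information Processing Systems 17*, 2004.

[11] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

[12] B. G. Lindsay, The geometry of mixture likelihoods: A general theory, *Annals of Statistics*, 11(1):86-94, 1983.

[13] P. Comon, Independent component analysis, a new concept?, *Signal Processing*, 36(3):287-314, 1994.

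[14] I. Shomorony, A. S. Avestimehr, H. Asnani and T. Weissman, Worst-case source for distributed compression with quadratic distortion, *arXiv preprint*, 1208.1784, 2012.

[15] J. Hao and V. Jog, An entropy inequality for symmetric random variables, *arXiv preprint*, 1801.03868, 2018.
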